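\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=35mm]{geometry}
\title{An elementary proof of Averkov's classification of second-order cone representable slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\setcond}[2]{\left\{#1\,:\,#2\right\}}
\newcommand{\sprod}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lin}{\operatorname{lin}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}
\maketitle

\begin{abstract}
Averkov determined which linear slices of the cone of $3\times 3$ positive semidefinite matrices are second-order cone representable: those of dimension at most $4$, and those cut out by orthogonality to a non-zero singular matrix. His proof depends on a non-representability theorem of Fawzi, whose proofs combine conic duality with the theorem of Tur\'an or of Ramsey. We give a short proof of the whole classification, Fawzi's theorem included, from linear algebra, the intermediate value theorem and the pigeonhole principle.
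\end{abstract}

\section{Introduction}

Every second-order cone program can be written as a semidefinite program. Fawzi \cite{Faw19} proved that there is no lifting in the opposite direction, even for one semidefinite constraint of size $3$, and Averkov \cite{Ave19b} then found out exactly which constraints of this size can be lifted. The purpose of this note is to prove Averkov's theorem from scratch by a simpler argument.

Let $\cS^k$ be the space of real symmetric $k\times k$ matrices with the scalar product $\sprod{A}{B}:=\tr(AB)$, and let $\cS_+^k$ be its cone of positive semidefinite (psd) matrices. Intersecting a convex cone $K$ with a linear subspace gives a \emph{slice} of $K$. A linear image of such a slice is said to have a \emph{$K$-lift}. For $B\in\cS^3$ we put
\[
	S_B:=\setcond{A\in\cS_+^3}{\sprod{A}{B}=0}.
\]
A cone is \emph{second-order cone representable} (socr) if it has a $\cQ^m$-lift for some $m$, where
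\[
	\cQ:=\setcond{x\in\R^3}{x_3\ge\sqrt{x_1^2+x_2^2}}.
\]
The linear bijection $x\mapsto\left(\begin{smallmatrix}x_3-x_1&x_2\\x_2&x_3+x_1\end{smallmatrix}\right)$ takes $\cQ$ to $\cS_+^2$, so we may work with $(\cS_+^2)^m$ in place of $\cQ^m$.

\begin{thm}[Averkov \cite{Ave19b}]\label{main}
For a slice $S$ of $\cS_+^3$, the following are equivalent:
\begin{itemize}
	\item[(i)] $S$ is socr.
	\item[(ii)] $\dim(S)\le 4$, or $S=S_B$ for a non-zero singular matrix $B\in\cS^3$.
\end{itemize}
\end{thm}

The proof also recovers the following refinements from \cite{Ave19b}.

\begin{cor}\label{two}
Each socr slice of $\cS_+^3$ has a $\cQ^2$-lift. The socr slices of dimension $5$ are exactly the $S_B$ with $B$ singular and indefinite, and they are linear images of $\cQ^2$.
\end{cor}

The hard implication of Theorem~\ref{main} is (i)~$\Rightarrow$~(ii). In \cite{Ave19b} it is deduced from Fawzi's theorem that neither $\cS_+^3$ nor its slice $a_{11}=a_{22}+a_{33}$ is socr. Fawzi converts a lift into a factorization of a slack matrix, using the duality-based criterion of Gouveia, Parrilo and Thomas \cite{GPT13}. He then bounds a covering number by a recursion that rests on Tur\'an's theorem. Averkov \cite{Ave19a} replaced the combinatorial part by Ramsey's theorem, which also handles larger blocks, and Saunderson \cite{Sau20} extended this to cones without long chains of faces. Scheiderer \cite[Theorem~2.13]{Sch21} gave a version of the Ramsey argument in terms of sums of squares.

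Our contribution is a direct proof of Fawzi's theorem (Proposition~\ref{no}). It takes place inside the lift, so no duality or factorization is needed. It also needs no graph theory. The reason is that the kernel of a non-zero $2\times2$ matrix has at most two subspaces, so that after one point of the lift has been fixed, the pigeonhole principle suffices. Table~\ref{tools} compares the two routes to Theorem~\ref{main}.

\begin{table}[htb]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lp{58mm}p{48mm}}
	\hline
	& \textbf{\cite{Ave19b} and the results it uses} & \textbf{this note}\\
	\hline
	(i) $\Rightarrow$ (ii)
	& conic duality, slack factorization, Tur\'an's or Ramsey's theorem
	& pigeonhole principle, twice\\
	(ii) $\Rightarrow$ (i)
	& faces of $\cS_+^3$, separation, continuity of eigenvalues, the lift from \cite{GPS13}
	& a sign change of the determinant, one orthogonal projection\\
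	\hline
\end{tabular}
\caption{\label{tools}Tools used besides the normal forms of real quadratic forms.}
\end{table}

Several ingredients are taken from earlier work. The vectors $v_t$ and $w$ in Proposition~\ref{no} and the separate treatment of zero blocks come from \cite{Faw19}. The idea of comparing the kernels, or equivalently the images, of sums of blocks comes from \cite{Ave19a}. The subtraction at the end of that proof is a concrete form of the standard fact that faces pull back to faces of a lift; see \cite[Section~4]{GPT13}. Proposition~\ref{yes} is a small case of the decomposition of psd matrices with a chordal sparsity pattern \cite{GT84,AHMR88}. As explained in Section~4 of the arXiv version of \cite{Faw19}, it is equivalent to the lift of Glineur, Parrilo and Saunderson \cite{GPS13}. Finally, we follow \cite{Ave19b} in reducing $B$ to a normal form and in looking for a singular matrix on a path from a matrix to its negative. Here we shorten the argument by treating all singular matrices together, which removes the distinction between slices that meet the interior of $\cS_+^3$ and those that do not.

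\section{Proofs}

Vectors are columns, and $\lin(S)$ is the linear hull of $S$. A slice $S$ of $\cS_+^3$ satisfies $S=\cS_+^3\cap\lin(S)$ and $\dim(S)=\dim(\lin(S))$. We regard the elements of $(\cS_+^2)^m$ as block-diagonal psd matrices with $m$ blocks of size $2$.

For psd matrices $X,Y$ of the same size, we have
\begin{gather}
	\ker(X+Y)=\ker X\cap\ker Y, \label{sum}\\
	\ker X\subseteq\ker Y \quad\Longrightarrow\quad X-\varepsilon Y \text{ is psd for some }\varepsilon>0. \label{subtract}
\end{gather}
Indeed, \eqref{sum} holds because the kernel of a psd matrix is the zero set of its quadratic form. In \eqref{subtract}, both matrices annihilate $\ker X$, and $X$ is positive definite on $(\ker X)^\perp$.

\begin{prop}\label{no}
Let $v_t:=(1,t,t^2)^\top$. A cone $S\subseteq\cS_+^3$ that contains $v_tv_t^\top$ for all $t\in\R$ is not socr.
\end{prop}

\begin{proof}
Suppose that $S=\pi\bigl((\cS_+^2)^m\cap L\bigr)$ for a linear map $\pi$ and a linear subspace $L$. For each $t\in\R$ choose $X(t)\in(\cS_+^2)^m\cap L$ with $\pi(X(t))=v_tv_t^\top$, and denote its blocks by $X_1(t),\dots,X_m(t)$.

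By the pigeonhole principle, there is an infinite set $T\subseteq\R$ such that all $X(t)$ with $t\in T$ have their zero blocks in the same positions. Fix $a\in T$ and consider, for $t\in T$, the spaces
\[
	N_i(t):=\ker X_i(a)\cap\ker X_i(t)\subseteq\R^2.
\]
If $X_i(a)=0$, then $N_i(t)=\R^2$ for all $t\in T$. If $X_i(a)\ne0$, then $\ker X_i(a)$ has dimension at most $1$, so $N_i(t)$ is $\{0\}$ or $\ker X_i(a)$. Hence
\[
	\ker X(a)\cap\ker X(t)=N_1(t)\times\dots\times N_m(t)
\]
takes at most $2^m$ values as $t$ runs through $T$. By the pigeonhole principle again, it takes the same value at two distinct points $b,c\in T\setminus\{a\}$. Now \eqref{sum} gives
\[
	\ker\bigl(X(a)+X(b)\bigr)=\ker X(a)\cap\ker X(b)\subseteq\ker X(c).
\]
By \eqref{subtract}, the matrix $Z:=X(a)+X(b)-\varepsilon X(c)$ is psd for some $\varepsilon>0$. It is block-diagonal and lies in $L$, so $\pi(Z)\in S\subseteq\cS_+^3$. But the vector $w:=(ab,-a-b,1)^\top$ satisfies $w^\top v_t=(t-a)(t-b)$, and therefore
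\[
	w^\top\pi(Z)\,w=(w^\top v_a)^2+(w^\top v_b)^2-\varepsilon(w^\top v_c)^2=-\varepsilon(c-a)^2(c-b)^2<0.
\]
This is a contradiction.
\end{proof}

\begin{prop}\label{yes}
The cone $H:=\setcond{(a_{ij})\in\cS_+^3}{a_{12}=0}$ is the image of $(\cS_+^2)^2$ under the linear map
\[
	\varphi(X,Y):=
	\begin{pmatrix}x_{11}&0&x_{12}\\0&0&0\\x_{12}&0&x_{22}\end{pmatrix}
	+\begin{pmatrix}0&0&0\\0&y_{11}&y_{12}\\0&y_{12}&y_{22}\end{pmatrix}.
\]
\end{prop}

\begin{proof}
If $X$ and $Y$ are psd, so are both summands, and $\varphi(X,Y)\in H$. Conversely, a matrix $A\in H$ is the Gram matrix of vectors $g_1,g_2,g_3$ with $g_1\perp g_2$. Write $g_3=p+r$, where $p$ is the orthogonal projection of $g_3$ onto $\R g_1$. Each of $g_1,p$ is orthogonal to each of $g_2,r$. Hence $A=\varphi(X,Y)$, where $X$ is the Gram matrix of $g_1,p$ and $Y$ is that of $g_2,r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
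For $B\in\cS^3$ let $q_B(x):=x^\top Bx=\sprod{xx^\top}{B}$. If $M$ is an invertible matrix, then $A\mapsto MAM^\top$ is a linear automorphism of $\cS_+^3$. It maps $S_{M^\top BM}$ onto $S_B$, because $\sprod{MAM^\top}{B}=\sprod{A}{M^\top BM}$. Also, $S_{-B}=S_B$. In studying $S_B$ and its slices, we are thus free to change the sign of $q_B$ and to make an invertible linear change of its variables.

\emph{(i) $\Rightarrow$ (ii):} Let $S$ be socr with $\dim(S)\ge5$. Proposition~\ref{no} shows that $S\ne\cS_+^3$. Since $\dim(\cS^3)=6$, the space $\lin(S)$ is a hyperplane, and $S=S_B$ with $B\ne0$. Suppose that $B$ is non-singular. It is not definite, as otherwise $S_B=\{0\}$. So up to sign $q_B$ has signature $(2,1)$, and we may assume that
\[
	q_B(x)=x_2^2-x_1x_3.
\]
Then $q_B(v_t)=0$, that is, $v_tv_t^\top\in S$, for all $t\in\R$. This contradicts Proposition~\ref{no}. Hence $B$ is singular.

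\emph{(ii) $\Rightarrow$ (i):} We first show that $S\subseteq S_B$ for some non-zero singular $B$. This needs an argument only if $\dim(S)\le4$. In that case there are linearly independent $B_1,B_2\in\cS^3$ orthogonal to $S$. As the size $3$ is odd, the continuous function
\[
	\theta\mapsto\det(B_1\cos\theta+B_2\sin\theta)
\]
takes opposite values at $\theta=0$ and $\theta=\pi$. So it has a zero, which provides $B$.

Since $B$ has rank $1$ or $2$, we may assume that $q_B(x)$ is one of
\begin{equation}\label{forms}
	x_1^2,\qquad x_1^2+x_2^2,\qquad x_1x_2.
\end{equation}
The equation $\sprod{A}{B}=0$ then reads $a_{11}=0$, $a_{11}+a_{22}=0$ or $a_{12}=0$, respectively. For a psd matrix $A$, each of these implies $a_{12}=0$, because $a_{11},a_{22}\ge0$ and $a_{12}^2\le a_{11}a_{22}$. Thus $S\subseteq H$, and Proposition~\ref{yes} gives
\begin{equation}\label{lift}
	S=H\cap\lin(S)=\varphi\bigl((\cS_+^2)^2\cap\varphi^{-1}(\lin(S))\bigr).
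\end{equation}
So $S$ is socr.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{two}]
A socr slice satisfies (ii), so \eqref{lift} gives it a $\cQ^2$-lift. By Theorem~\ref{main}, the socr slices of dimension $5$ are the $5$-dimensional cones among the $S_B$ with $B$ non-zero and singular. If such a $B$ is semidefinite, its normal form is one of the first two in \eqref{forms}. Then every matrix in $S_B$ has zero first row, and $\dim(S_B)\le3$. If $B$ is indefinite, its normal form is the third one, and $S_B$ is linearly isomorphic to $H$. The cone $H$ has dimension $5$, since the hyperplane $a_{12}=0$ contains the identity matrix, an interior point of $\cS_+^3$. By Proposition~\ref{yes}, it is a linear image of $\cQ^2$.
\end{proof}

\end{document}
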